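# A Short Convergence Proof of the Affine Scaling Algorithm for Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of a theorem of Monteiro and Tsuchiya on the second order affine scaling algorithm. Consider a convex quadratic program in standard form with a constraint matrix of full row rank, a strictly feasible point and an optimal solution. For a fixed radius $\beta\in(0,2/3]$, either the algorithm stops at an optimum, or its iterates converge to an optimum and its dual estimates converge to the analytic center of the dual optimal face. Neither nondegeneracy nor boundedness of the optimal set is assumed. The main step is a scalar recursion, applied to each variable separately, which replaces the projection matrix decomposition and the case analysis of the original proof. An appendix extends the result to every $\beta\in(0,1)$.

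## 1 Introduction

The affine scaling (AS) algorithm of Dikin [1] repeatedly minimizes the objective function over an ellipsoid inscribed in the feasible region. Degeneracy is the main obstacle to its analysis. For degenerate linear programs (LP), Tseng and Luo [8] proved that the iterates converge, and that the limit is optimal if the steps are very short. Tsuchiya [9] obtained optimality for radius $1/8$ by means of a local Karmarkar potential function, and Tsuchiya and Muramatsu [10] extended this approach to long steps.

For convex quadratic programs (QP), Ye and Tse [12] analyzed the algorithm under nondegeneracy assumptions. Sun [6] removed these assumptions for radii below a threshold depending on the data. Monteiro and Tsuchiya [3] proved primal and dual convergence to optimal solutions for all $\beta\le2/3$ when the optimal set is bounded. They start from Sun's theorem that the iterates converge. Most of their work then goes into finding the variables that belong in the potential function. This requires an asymptotic decomposition of the scaled projection matrix and a study of three regimes for the relative sizes of the variables.

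In this paper we find those variables directly. Let $F_k$ be the gap between the $k$-th objective value and its limit. For every $i$, the ratio $r_i^k=F_k/x_i^k$ turns out to be bounded and to satisfy
$$r_i^{k+1}\le\gamma r_i^k+C(r_i^k)^2+C\delta_k,\qquad\text{where }\gamma<1\text{ and }\textstyle\sum_k\delta_k<\infty .$$
Such a sequence is either summable or bounded away from zero, and this alternative is the required partition of the variables. We also prove convergence of the iterates without assuming that the optimal set is bounded, which answers a question in the concluding discussion of [3]. No earlier result on the algorithm is used without proof.

Several ingredients are borrowed. Lemma 2.2 is a form of Dikin's bound on weighted projections (see [11]), proved by a sign argument like that of Stewart [5]. Lemma 2.3 is essentially due to Tseng and Luo [8] and Sun [6]; see also Tseng [7] for linear convergence of the objective values. The potential function comes from [9], and Lemma 3.2 is a variant of an inequality in [10]. From [3] we take the overall plan and the comparison with the LP whose cost is the limiting gradient. Our contribution is the coordinatewise argument of Section 4, together with the short potential estimate of Lemma 3.3.

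We claim no novelty for the range $2/3<\beta<1$. As we recall, it is covered by the journal version [4] of [3], and unit steps for homogeneous LP are treated by Dikin and Roos [2]. We were unable to consult those two texts, so our comparisons refer to [3].

Section 2 describes the algorithm and shows that its iterates converge. Section 3 derives optimality from a local assumption. Section 4 verifies that assumption and states the main result, Theorem 4.3. The appendix is needed only for $\beta>2/3$.

We write $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, $X=\operatorname{diag}(x)$, and $x_J$ for the subvector indexed by $J$. An empty subvector has norm zero. The notation $a_k=\mathcal O(b_k)$ means $|a_k|\le Cb_k$ for all large $k$. We write $a_k\sim b_k$ if both sequences are eventually positive and each is $\mathcal O$ of the other. The letter $C$ denotes positive constants independent of $k$.

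## 2 Notation and basic estimates

This section shows that the iterates converge, leaving aside whether the limit is optimal. The problem is
$$\min\{f(x)=\tfrac12x^TQx+c^Tx\mid Ax=b,\ x\ge0\},\tag{1}$$
where $A\in\mathbb R^{m\times n}$ and $Q$ is symmetric positive semidefinite. Its dual maximizes $b^Ty-\frac12x^TQx$ subject to $A^Ty+s=\nabla f(x)$ and $s\ge0$. The optimality conditions for the pair are
$$Ax=b,\qquad A^Ty+s=\nabla f(x),\qquad x,s\ge0,\qquad x^Ts=0.\tag{2}$$
Let $\|x\|_Q=(x^TQx)^{1/2}$, and let $P$ be the orthogonal projector onto the null space of $A$.

**Assumption 2.1** *The matrix $A$ has rank $m$, and (1) has a feasible point $x^0>0$ and an optimal solution.*

This assumption is in force throughout. For $x>0$ and $g\in\mathbb R^n$, put
$$s(x,g)=g-A^T(AX^2A^T)^{-1}AX^2g.$$
This is the unique $s\in g+\operatorname{Range}(A^T)$ with $AX^2s=0$, and it is linear in $g$.

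**Algorithm AS.** Fix $\beta\in(0,1)$. For $k=0,1,\dots$:

1. Choose a solution $x^{k+1}$ of $\min\{f(x)\mid Ax=b,\ \|(X^k)^{-1}(x-x^k)\|\le\beta\}$.
2. Put $g^{k+1}=\nabla f(x^{k+1})$. Define the dual estimate by $s^k=s(x^k,g^{k+1})$ and $A^Ty^k+s^k=g^{k+1}$. Stop if $s^k=0$.

All iterates are positive since $\beta<1$. Let $v^k=(X^k)^{-1}(x^k-x^{k+1})$. The optimality conditions for step 1 give a multiplier $\mu_k\ge0$, equal to zero if $\|v^k\|<\beta$, such that $\mu_k(X^k)^{-1}v^k\in g^{k+1}+\operatorname{Range}(A^T)$. This vector is $s^k$, because $AX^kv^k=0$.

If $s^k=0$, then $(x^{k+1},y^k,0)$ satisfies (2). This covers the stopping test $\|v^k\|<\beta$ used in [3]. From now on we suppose that the algorithm does not stop, so that
$$x^{k+1}=X^k(e-v^k),\qquad X^ks^k=\mu_kv^k,\qquad\|v^k\|=\beta,\qquad\mu_k>0.\tag{3}$$
The step $d^k=x^k-x^{k+1}$ satisfies $(g^{k+1})^Td^k=(s^k)^Td^k=\beta^2\mu_k$, and therefore
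$$f(x^k)-f(x^{k+1})=\beta^2\mu_k+\tfrac12\|d^k\|_Q^2.\tag{4}$$
Thus $f(x^k)$ decreases strictly to a finite limit $f^*$. Define
$$F_k=f(x^k)-f^*>0,\qquad r_i^k=F_k/x_i^k.$$
By (3) and (4),
$$\mu_k\le F_k/\beta^2,\qquad|s_i^k|\le r_i^k/\beta.\tag{5}$$

We use two facts from linear algebra. First, if $Tz=t$ is a consistent linear system, then every point $u$ lies within $\|T^+\|\,\|Tu-t\|$ of a solution, where $T^+$ is the pseudoinverse. The second fact is the following.

**Lemma 2.2** *For every matrix $M$ with $n$ columns there is a constant $C$ such that $\|d\|\le C\|Md\|$ whenever $d=Du$, with $u\in\operatorname{Range}(M^T)$ and $D$ a nonnegative diagonal matrix.*

**Proof.** For fixed $u$, the vectors $Du$ form a closed cone that depends only on the signs of the entries of $u$. If $MDu=0$, then $u^TDu=0$, and so $Du=0$. By compactness, $\|Md\|$ is bounded away from zero on the unit vectors of this cone. There are at most $3^n$ such cones. ∎

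For $s=s(x,g)$ we have $X^2s\in\operatorname{Range}(P)$ and $Ps=Pg$. The lemma with $M=P$ therefore gives
$$\|s(x,g)\|\le C\|g\|\qquad\text{for all }x>0\text{ and all }g.\tag{6}$$

**Lemma 2.3** *The sequence generated by Algorithm AS has the following properties:*

*(a) $F_{k+1}=\mathcal O(\mu_k)$, and there is $\gamma\in(0,1)$ with $F_{k+1}\le\gamma F_k$ for all $k$;*

*(b) $x^k$ converges to a feasible point $x^*$, and $\|x^k-x^*\|=\mathcal O(\gamma^{k/2})$.*

**Proof.** If $\hat x$ is optimal, then $\frac12\|x^k-\hat x\|_Q^2\le f(x^k)-f(\hat x)\le f(x^0)-f(\hat x)$. Hence $\|x^k\|_Q$, $Qx^k$ and $c^Tx^k=f(x^k)-\frac12\|x^k\|_Q^2$ are bounded.

(a) Suppose that $F_{k+1}/\mu_k\to\infty$ along a subsequence. Refine it so that $Qx^k$ and $c^Tx^k$ converge, $x_I^k\to0$ for some index set $I$, and the other coordinates stay bounded away from zero.

Let $Tx=(Ax,Qx,c^Tx,x_I)$. Along the subsequence, $Tx^k$ tends to some $t\in\operatorname{Range}(T)$, so there are points $z^k$ with $Tz^k=t$ and $z^k-x^k\to0$. Since $f(x)=\frac12(Qx)^TQ^+(Qx)+c^Tx$ is a continuous function of $Tx$, we have $f(z^k)=f^*$. The vectors $h^k=(X^k)^{-1}(x^k-z^k)$ are bounded, because their entries equal $1$ on $I$ and tend to $0$ elsewhere. Convexity, $Az^k=b$ and (3) give
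$$F_{k+1}\le(g^{k+1})^T(x^{k+1}-z^k)=(s^k)^T(x^{k+1}-z^k)=\mu_k(v^k)^T(h^k-v^k)=\mathcal O(\mu_k),$$
a contradiction. By (4), it follows that $F_{k+1}\le C(F_k-F_{k+1})$ for all $k$. Take $\gamma=C/(1+C)$.

(b) We have $d^k=(X^k)^2s^k/\mu_k$ and $s^k=Qx^{k+1}+c-A^Ty^k$. Lemma 2.2 with $M^T=[A^T\ \ Q\ \ c]$ yields
$$\|d^k\|\le C(\|Qd^k\|+|c^Td^k|).$$
By (4), $\|d^k\|_Q=\mathcal O(\sqrt{F_k})$. Since $\|x^{k+1}\|_Q$ is bounded, the same estimate holds for $\|Qd^k\|$ and for $c^Td^k=\beta^2\mu_k-(x^{k+1})^TQd^k$. Thus $\|d^k\|=\mathcal O(\gamma^{k/2})$, and summation proves (b). ∎

Put $g^*=\nabla f(x^*)$ and $\delta_k=\|g^{k+1}-g^*\|$. Lemma 2.3(b) and (6) show that $\{s^k\}$ is bounded and that
$$\|s^k-s(x^k,g^*)\|\le C\delta_k,\qquad\sum_k\delta_k<\infty.\tag{7}$$

## 3 Convergence under a local assumption

In this section we prove that $x^*$ is optimal and identify the limit of the dual estimates. We work under the following assumption, which Section 4 shows is always satisfied.

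**Local Assumption 3.1** *There is a partition $(B,N)$ of $\{1,\dots,n\}$, with either part possibly empty, such that:*

*(A) $\sum_kr_i^k<\infty$ for $i\in B$;*

*(B) $x_i^k\sim F_k$ for $i\in N$;*

*(C) $\limsup_ks_i^k>0$ for $i\in N$.*

By (A), (5) and (7), the numbers $\epsilon_k=\delta_k+\|s_B^k\|$ are summable. Hence the affine space
$$S=\{s\mid Ps=Pg^*,\ s_B=0\}$$
contains every accumulation point of $\{s^k\}$, and in particular is nonempty. By (B), $x_N^*=0$. Consequently,
$$G_k\equiv(g^*)^T(x^k-x^*)=s_N^Tx_N^k\qquad\text{for every }s\in S.\tag{8}$$

Let $p=|N|$. For $p\ge1$, the change in the potential function will be measured by
$$\Phi(w)=\sum_{i=1}^p\log(1-w_i)-p\log\Big(1-\frac{\|w\|^2}{e^Tw}\Big),$$
which is continuous on $\Omega=\{w\in\mathbb R^p\mid\|w\|<1,\ \|w\|^2<e^Tw\}$ and vanishes at the multiples of $e$ in $\Omega$.

**Lemma 3.2** *If $w\in\Omega$ is not a multiple of $e$ and $\|w\|\le2/3$, then $\Phi(w)>0$.*

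**Proof.** Let $\alpha=e^Tw/p$ and $z=(w-\alpha e)/(1-\alpha)$. Then $0<\alpha<\max_iw_i\le2/3$, $e^Tz=0$ and $z\ne0$. Moreover,
$$1-w_i=(1-\alpha)(1-z_i),\qquad1-\frac{\|w\|^2}{e^Tw}=(1-\alpha)\Big(1-\frac{1-\alpha}{p\alpha}\|z\|^2\Big),\tag{9}$$
so that
$$\Phi(w)=\sum_i\log(1-z_i)-p\log\Big(1-\frac{1-\alpha}{p\alpha}\|z\|^2\Big).\tag{10}$$
For $t<1$ we have the elementary bounds
$$-t-\frac{t^2}{2\min\{1,1-t\}}\le\log(1-t)\le-t.$$
Both $1$ and $1-z_i$ are at least $1/(3(1-\alpha))$. Hence
$$\Phi(w)\ge(1-\alpha)\|z\|^2\Big(\frac1\alpha-\frac32\Big)>0.\qquad∎$$

**Lemma 3.3** *Let Local Assumption 3.1 hold with $N\neq\emptyset$, and put $w^k=v_N^k$. Then $x_i^k\sim\mu_k$ for $i\in N$. Moreover, from some index on, $w^k$ stays in a compact subset of $\Omega$ and the partial sums of $\Phi(w^k)$ are bounded.*

**Proof.** For $i\in N$, (B) and (3) give $F_{k+1}\sim x_i^{k+1}\sim x_i^k\sim F_k$. By (5) and Lemma 2.3(a), $\mu_k$ and $\mu_{k+1}$ have this order as well.

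We next bound $\|w^k\|$ from below. If $0\in S$, then $g^*\in\operatorname{Range}(A^T)$, so $s(x^k,g^*)=0$. Then $s^k\to0$ by (7), contrary to (C). Thus $0\notin S$, and so $\liminf\|s_N^k\|>0$. Since $w_i^k=(x_i^k/\mu_k)s_i^k$, we get $\liminf\|w^k\|>0$.

Because $Ps^k=Pg^{k+1}$, the vector $s^k$ satisfies the equations defining $S$ with residual at most $\epsilon_k$. It therefore lies within $\mathcal O(\epsilon_k)$ of a point of $S$. Use that point in (8) at both $k$ and $k+1$. By (3),
$$\frac{G_k}{\mu_k}=e^Tw^k+\mathcal O(\epsilon_k),\qquad\frac{G_{k+1}}{\mu_k}=e^Tw^k-\|w^k\|^2+\mathcal O(\epsilon_k).\tag{11}$$
Subtraction gives $G_k-G_{k+1}\sim\mu_k$. So $G_k$ eventually decreases to its limit $0$, and then $G_k\ge G_k-G_{k+1}$. As (11) also gives $G_k=\mathcal O(\mu_k)$, we conclude that $G_k\sim\mu_k$.

It follows that $G_{k+1}/\mu_k\sim1$. By (11), $e^Tw^k-\|w^k\|^2$ is eventually bounded below by a positive constant. Together with $\|w^k\|\le\beta$, this proves the compactness assertion.

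Finally, the local potential function $\psi_k=\sum_{i\in N}\log(G_k/x_i^k)$ is defined and bounded for large $k$. By (3) and (11),
$$\psi_k-\psi_{k+1}=\sum_{i\in N}\log(1-w_i^k)-p\log\frac{G_{k+1}}{G_k}=\Phi(w^k)+\mathcal O(\epsilon_k).$$
Summing over $k$ completes the proof. ∎

**Theorem 3.4** *Let $\beta\le2/3$ and let Local Assumption 3.1 hold. Then $(y^k,s^k)$ converges to the unique solution $(y^*,s^*)$ of*
$$\max\Big\{\sum_{i\in N}\log s_i\ \Big|\ A^Ty+s=g^*,\ s_B=0,\ s_N>0\Big\},\tag{12}$$
*and $(x^*,y^*,s^*)$ satisfies (2).*

**Proof.** Since $x_N^*=0$, any feasible point of (12) satisfies (2) together with $x^*$. Since $A$ has rank $m$, it suffices to prove the assertion about $s^k$. If $N=\emptyset$, then $S=\{0\}$ and $s^k\to0$, as required. So let $N\ne\emptyset$.

By Lemmas 3.2 and 3.3, the numbers $\Phi(w^k)$ are eventually nonnegative and have bounded partial sums. They therefore tend to zero, and the same two lemmas show that
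$$\text{every accumulation point of }\{w^k\}\text{ is a positive multiple of }e.\tag{13}$$

Let $\bar s\in S$ be any accumulation point of $\{s^k\}$. Along a suitable subsequence,
$$s^k\to\bar s,\qquad x_N^k/\mu_k\to\xi>0,\qquad w^k\to te\quad(t>0).$$
By (3), $\xi_i\bar s_i=t$ for $i\in N$, so $\bar s_N>0$. By (8), $s_N^T\xi=\bar s_N^T\xi$ for all $s\in S$. In other words,
$$\sum_{i\in N}s_i/\bar s_i=p\qquad\text{for all }s\in S.$$
If also $s_N>0$, the arithmetic–geometric mean inequality gives $\prod_{i\in N}s_i\le\prod_{i\in N}\bar s_i$, with equality only for $s=\bar s$. Thus every accumulation point of the bounded sequence $\{s^k\}$ is the unique maximizer in (12). ∎

## 4 Proof of global convergence

It remains to construct the partition. The key is to improve the bound $s_i^k=\mathcal O(r_i^k)$ of (5) to a quadratic one, up to a summable error. The next two lemmas hold for every $\beta\in(0,1)$.

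**Lemma 4.1** *For every $i$, we have $s_i^k=\mathcal O\big((r_i^k)^2+\delta_k\big)$.*

**Proof.** Fix $k$, and write $\tilde s=s(x^k,g^*)$, $\tilde d=(X^k)^2\tilde s$ and $\rho=\|X^k\tilde s\|$. Then $A\tilde d=0$ and $(g^*)^T\tilde d=\tilde s^T\tilde d=\rho^2$. Lemma 2.2 with $M^T=[A^T\ \ g^*]$ gives
$$\|\tilde d\|\le C\rho^2,$$
which is the bound of [8] for the LP with cost $g^*$. Hence, by (3),
$$\rho^2=(s^k)^T\tilde d+(g^*-g^{k+1})^T\tilde d\le\beta\mu_k\rho+C\delta_k\rho^2.$$
For large $k$ we have $C\delta_k\le1/2$, and so $\rho\le2\beta\mu_k\le2F_k/\beta$. Therefore
$$|\tilde s_i|=|\tilde d_i|/(x_i^k)^2\le C\rho^2/(x_i^k)^2=\mathcal O\big((r_i^k)^2\big).$$
Now apply (7). ∎

**Lemma 4.2** *The set $N=\{i\mid\liminf_kr_i^k>0\}$ and its complement $B$ satisfy Local Assumption 3.1.*

**Proof.** By (3),
$$\frac1{x_i^{k+1}}=\frac1{x_i^k}+\frac{s_i^k}{\mu_k(1-v_i^k)}.$$
Multiply by $F_{k+1}$, and use Lemma 2.3(a) and $1-v_i^k\ge1-\beta$. This gives
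$$r_i^{k+1}\le\gamma r_i^k+C\max\{s_i^k,0\}.\tag{14}$$
Since $\{s^k\}$ is bounded, so is $\{r_i^k\}$, which proves (B). If $\limsup_ks_i^k\le0$, then (14) forces $r_i^k\to0$, which proves (C).

To prove (A), let $i\in B$. By (14) and Lemma 4.1, for large $k$,
$$r_i^{k+1}\le(\gamma+Cr_i^k)\,r_i^k+C\delta_k.$$
Choose $\eta>0$ with $\theta\equiv\gamma+C\eta<1$. Since $\liminf_kr_i^k=0$, there is a large $k_0$ such that $r_i^{k_0}\le\eta$ and $C\delta_k\le(1-\theta)\eta$ for all $k\ge k_0$. By induction, for all $k\ge k_0$,
$$r_i^k\le\eta\qquad\text{and}\qquad r_i^{k+1}\le\theta r_i^k+C\delta_k.$$
Summation gives $\sum_{k\ge k_0}r_i^k\le(\eta+C\sum_k\delta_k)/(1-\theta)<\infty$. ∎

We can now state the main theorem. Its last two parts recover the descriptions of $N$ in Theorems 4.15 and 4.16 of [3]. As in that paper, let
$$\Gamma=\Big\{J\subseteq\{1,\dots,n\}\ \Big|\ x_J^*=0,\ \liminf_k\Delta_J^k=0\Big\},\qquad\Delta_J^k=\|x_J^k\|\,\big\|(1/x_i^k)_{i\notin J}\big\|.$$

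**Theorem 4.3** *Let Assumption 2.1 hold and let $\beta\in(0,2/3]$. Either Algorithm AS stops at a solution of (2), or the following hold, with $(B,N)$ as in Lemma 4.2:*

*(a) $(x^k,y^k,s^k)$ converges to a triple $(x^*,y^*,s^*)$ that is optimal for (1) and its dual, and $(y^*,s^*)$ is the unique solution of (12);*

*(b) $N=\{i\mid s_i>0\text{ for some solution }(x,y,s)\text{ of (2)}\}$, so that $(y^*,s^*)$ is the analytic center of the dual optimal face;*

*(c) $N$ belongs to $\Gamma$ and is contained in every nonempty member of $\Gamma$.*

**Proof.** Part (a) follows from Lemma 2.3, Lemma 4.2 and Theorem 3.4.

(b) We know that $s_N^*>0$. Conversely, if $(x,y,s)$ satisfies (2), then $f(x)=f^*$, and convexity gives $F_k\ge s^T(x^k-x)=s^Tx^k\ge s_ix_i^k$. For $i\in B$, this yields $s_i\le r_i^k\to0$.

(c) We have $x_N^*=0$ and $\Delta_N^k=\mathcal O(\|r_B^k\|)\to0$, so $N\in\Gamma$. If $j\in J$ and $i\in N\setminus J$, then $\Delta_J^k\ge x_j^k/x_i^k=r_i^k/r_j^k$. This is bounded away from zero because $r_j^k$ is bounded by (14). Hence $J\notin\Gamma$. ∎

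The empty set always belongs to $\Gamma$, so the "minimal element of $\Gamma$" in [3] needs a convention. If $g^*\notin\operatorname{Range}(A^T)$, then $N\neq\emptyset$, and by (c) it is the unique minimal nonempty member. If $g^*\in\operatorname{Range}(A^T)$, then $s^*=0$ by (7), and the right choice is $N=\emptyset$.

## Concluding Remarks

The restriction $\beta\le2/3$ was used only to obtain (13) from Lemma 3.2, and the appendix removes it. Our argument does not cover $\beta=1$, because it needs $1-v_i^k$ to be bounded away from zero. Nor does it decide whether $x^*$ lies in the relative interior of the primal optimal set. Both questions are raised in [3].

## Appendix

Here we treat all radii below one. For $p\ge3$, the following lemma takes the place of Lemma 3.2. It concerns the potential function under unit steps, the setting of [2], and we do not claim it as new.

**Lemma A.1** *If $p\ge3$ and $w\in\Omega$ is not a multiple of $e$, then $\Phi(w)>0$.*

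**Proof.** Choose $\tau\in(0,1)$ so that $e-\tau(e-w)$ has norm one. Replacing $w$ by this vector leaves $z$ unchanged and increases $\alpha$ in (9) and (10). It therefore preserves $\|w\|^2<e^Tw$ and strictly decreases $\Phi$. So it suffices to prove that
$$\Phi(w)=\sum_i\log(1-w_i)-p\log(1-1/\sigma)\ge0\quad\text{on }\Sigma=\{w\mid\|w\|=1,\ \sigma\equiv e^Tw>1\}.$$

Let $w\in\Sigma$, let $a=w_j$ be its largest entry, and let $e_j$ be the $j$-th unit vector. The other entries of $w$ are at most $1/\sqrt2$, and
$$(\sigma-1)^2\le p\|w-e_j\|^2=2p(1-a).$$
Hence $\Phi(w)\ge(2-p)\log(\sigma-1)-C$, which tends to $\infty$ as $\sigma\downarrow1$. So $\Phi$ attains its minimum on $\Sigma$. At a minimizer $w$ there is a multiplier $\lambda$ with
$$\frac1{1-w_i}+K=\lambda w_i\quad\text{for all }i,\qquad\text{where }K=\frac p{\sigma(\sigma-1)}.\tag{15}$$
This equation has at most two roots, so the entries of $w$ take at most two values.

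Suppose that they take two values $a>\ell$. Solving (15) for $\lambda$ and $K$ gives
$$K=\frac{a+\ell-1}{(1-a)(1-\ell)}.$$
Thus $a+\ell>1$, and so $\ell>0$. Using $w_i(1-w_i)\le w_i^2(1-\ell)/\ell$ for $i\ne j$, we obtain
$$\sigma-1=\sum_iw_i(1-w_i)\le a(1-a)+(1-a^2)\frac{1-\ell}\ell=\frac{(1-a)(1+a-\ell)}\ell.$$
Since $\sigma\le\sqrt p$ and $a^2\le1-(p-1)\ell^2$, it follows that
$$\sqrt p\le\frac p\sigma=K(\sigma-1)\le\frac{a^2-(1-\ell)^2}{\ell(1-\ell)}\le\frac{2-p\ell}{1-\ell}<2.$$
This forces $p=3$ and $\sigma>3/2$. It also forces $\ell<1/4$, since otherwise $(2-3\ell)/(1-\ell)\le5/3<\sqrt3$. But then $a>3/4$, so $a$ occurs only once in the unit vector $w$, and $\sigma=a+2\ell<3/2$. This is a contradiction.

The minimizer is therefore $e/\sqrt p$, where $\Phi=0$. ∎

**Theorem A.2** *Under Assumption 2.1, the conclusions of Theorem 4.3 hold for every $\beta\in(0,1)$.*

**Proof.** Only Theorem 3.4 needs to be extended. The case $p=0$ is unchanged, and for $p\ge1$ the proof applies whenever (13) holds. For $p=1$, (13) follows from Lemma 3.3 alone. For $p\ge3$, it follows as before with Lemma A.1 in place of Lemma 3.2.

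Let $p=2$. If $S$ contains distinct points $s$ and $s'$, then by (8) every $x_N^k$ lies on the line orthogonal to $(s-s')_N$. By (3), every $w^k$ is then a multiple of $e$, and Lemma 3.3 gives (13).

Otherwise $S=\{\bar s\}$. Then $s^k\to\bar s$, and $\bar s_N>0$ by Local Assumption 3.1(C). So $\bar s$ determines the only feasible point of (12), and the conclusion of Theorem 3.4 holds directly. ∎

## References

[1] I. I. Dikin, *Iterative solution of problems of linear and quadratic programming*, Soviet Mathematics Doklady, 8 (1967), pp. 674–675.

[2] I. I. Dikin and C. Roos, *Convergence of the dual variables for the primal affine scaling method with unit steps in the homogeneous case*, Journal of Optimization Theory and Applications, 95 (1997), pp. 305–321.

[3] R. D. C. Monteiro and T. Tsuchiya, *Global convergence of the affine scaling algorithm for convex quadratic programming*, manuscript, March 24, 1995.

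[4] R. D. C. Monteiro and T. Tsuchiya, *Global convergence of the affine scaling algorithm for convex quadratic programming*, SIAM Journal on Optimization, 8 (1998), pp. 26–58.

[5] G. W. Stewart, *On scaled projections and pseudoinverses*, Linear Algebra and its Applications, 112 (1989), pp. 189–193.

[6] J. Sun, *A convergence proof for an affine-scaling algorithm for convex quadratic programming without nondegeneracy assumptions*, Mathematical Programming, 60 (1993), pp. 69–79.

[7] P. Tseng, *Convergence properties of Dikin's affine scaling algorithm for nonconvex quadratic minimization*, Journal of Global Optimization, 30 (2004), pp. 285–300.

[8] P. Tseng and Z.-Q. Luo, *On the convergence of the affine-scaling algorithm*, Mathematical Programming, 56 (1992), pp. 301–319.

[9] T. Tsuchiya, *Global convergence of the affine scaling methods for degenerate linear programming problems*, Mathematical Programming, 52 (1991), pp. 377–404.

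[10] T. Tsuchiya and M. Muramatsu, *Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems*, SIAM Journal on Optimization, 5 (1995), pp. 525–551.

[11] R. J. Vanderbei and J. C. Lagarias, *I. I. Dikin's convergence result for the affine-scaling algorithm*, Contemporary Mathematics, 114 (1990), pp. 109–119.

[12] Y. Ye and E. Tse, *An extension of Karmarkar's projective algorithm for convex quadratic programming*, Mathematical Programming, 44 (1989), pp. 157–179.
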